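\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Universality of ChannelNet:\\ A Short Proof with Slots and Pilots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ChannelNet is a neural detector for massive multi-input multi-output (MIMO) systems that accesses the channel matrix only by multiplying features with it or its transpose. Ye and Liang showed that it approximates every continuous permutation-symmetric function in probability. Their proof uses an equivariant Stone--Weierstrass theorem and four supporting lemmas. In this paper, we give a short direct proof. Each antenna selects a block of feature coordinates, or slot, by quantizing one number that it knows. Each receive antenna sends its data in its slot together with a pilot, which allows the channel coefficient to be divided out. After two iterations, every transmit antenna holds the entire input, up to ordering, and can evaluate the target function. The argument applies to all Borel permutation-symmetric targets, so it covers maximum likelihood (ML) detection at the same time. It also shows that two iterations suffice, which is the fewest possible.
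\end{abstract}

\section{Introduction}
A massive multi-input multi-output (MIMO) detector estimates the transmitted symbols from a channel matrix $\bH$ and a received vector $\by$. Its decisions should not depend on how the antennas are numbered. The ChannelNet-MLP detector of Ye and Liang \cite{ye} enforces this symmetry by alternating multi-layer perceptrons (MLPs), shared across antennas, with multiplications by $\bH^T$ and $\bH$. No MLP is given $\bH$ as an input. Nevertheless, the main theorem of \cite{ye} states that the network approximates, in probability, every continuous function with the same symmetry.

Two approaches to such results are common. The first shows that a class of networks is an algebra that separates inequivalent inputs, and then applies a Stone--Weierstrass theorem \cite{azizian, chen}. The proof in \cite{ye}, which is the only earlier proof for ChannelNet that we know of, is of this kind. The second gives the nodes of a graph distinct identifiers and uses them to recover the whole input \cite{loukas, abboud, gonon}. These results do not apply to ChannelNet as they stand. Its transmit antennas have no input features, and its antennas communicate only through sums weighted by the unknown channel coefficients.

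In this paper, we remove both obstacles to the second approach. The column sums of $\bH$ identify the transmit antennas, and a constant $1$ attached to a message reveals the coefficient that multiplied it. This yields the following.
\begin{itemize}
    \item We prove \cite[Theorem~1]{ye} by writing down four feature processors, evaluating the network, and replacing the processors by MLPs. The approximation tools are the classical theorem for ordinary MLPs and Lusin's theorem, both of which \cite{ye} also uses.
    \item The same proof gives a stronger statement. Two iterations suffice, and neither the target nor the density has to be continuous. The result of \cite{ye} on maximum likelihood (ML) detection becomes a special case.
\end{itemize}

Section~\ref{sec:prelim} recalls the model and earlier work. Section~\ref{sec:method} gives the construction, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

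\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Vectors are columns, $[n]=\{1,\dots,n\}$, $\one_n$ is the all-ones vector in $\R^n$, and $\|\cdot\|$ is the Euclidean norm. The entries of $\bH\in\R^{N\times K}$ and $\by\in\R^N$ are $H_{ij}$ and $y_i$. We call $i\in[N]$ a receive antenna and $j\in[K]$ a transmit antenna. The column sums of $\bH$ are
\begin{equation*}
    s_j=\sum_{i=1}^N H_{ij}.
\end{equation*}

\subsection{Massive MIMO Detection Problem}
In the real-valued model $\by=\bH\bx+\mathbf{n}$, the entries of $\bx$ lie in a finite constellation $\mathcal{X}\subset\R$, and $\mathbf{n}$ is noise. The ML detector is
\begin{equation}\label{eq:ml}
    f_{ML}(\bH,\by)\in\operatorname*{argmin}_{\bx\in\mathcal{X}^K}\|\by-\bH\bx\|^2,
\end{equation}
with ties broken arbitrarily.

\subsection{The ChannelNet Detector}
We need only $L=2$ iterations of \cite[Algorithm~1]{ye}. With feature dimension $d$, the network computes
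\begin{equation}\label{eq:net}
\begin{aligned}
    \mathbf{a}_j&=\textstyle\sum_{i} H_{ij}\,\phi^{(1)}(y_i),\\
    \mathbf{b}_i&=\textstyle\sum_{j} H_{ij}\,\psi^{(1)}(\mathbf{a}_j)-y_i\one_d,\\
    \mathbf{c}_j&=\mathbf{a}_j+\textstyle\sum_{i} H_{ij}\,\phi^{(2)}(\mathbf{b}_i),\\
    f(\bH,\by)_j&=\psi^{(2)}(\mathbf{c}_j).
\end{aligned}
\end{equation}
These equations include the algorithm's subtraction of $\by$ and its skip connection. The maps $\phi^{(1)}:\R\to\R^d$, $\psi^{(1)},\phi^{(2)}:\R^d\to\R^d$, and $\psi^{(2)}:\R^d\to\R$ are the \textit{processors}. In ChannelNet-MLP they are MLPs, for which we fix any continuous non-polynomial activation, such as the ReLU or the sigmoid. As in the theorem of \cite{ye}, the dimension $d$ and the sizes of the MLPs are unrestricted.

\subsection{Universality of Permutation Equivariant Networks}

\textbf{Stone--Weierstrass proofs:} Azizian and Lelarge \cite{azizian} established a Stone--Weierstrass theorem for equivariant functions. Chen \textit{et al.} \cite{chen} applied it to bipartite networks that use weighted sums like those in \eqref{eq:net}, followed by a global readout. To apply it to ChannelNet, Ye and Liang \cite{ye} show that the networks form an algebra, determine which inputs they separate, build a separating family of scalar networks by a Vandermonde argument, and identify the resulting closure.

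\textbf{Proofs with identifiers:} In a connected distributed network with unbounded messages, nodes with distinct identifiers can learn the entire graph \cite{linial}. Loukas \cite{loukas} transferred this principle to message-passing networks, and Abboud \textit{et al.} \cite{abboud} obtained identifiers from random features. The closest work to our proof is that of Gonon, Meyer-Brandis, and Weber \cite{gonon}. They quantize features into finitely many labels that are distinct with high probability, represent a measurable target using these labels, and then approximate the components by MLPs. Their network applies an MLP jointly to each edge and its two endpoints, and it has an unweighted sum over all nodes. The network \eqref{eq:net} has neither operation.

\section{Method}\label{sec:method}

Fix a Borel target $g:\R^{N\times K}\times\R^N\to\R^K$. This section defines a network $f^\star$ of the form \eqref{eq:net} whose processors are Borel functions. They are replaced by MLPs in Appendix~\ref{app:main}.

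\subsection{Architecture}

\textbf{Slots:} For a positive integer $B$, define the nondecreasing quantizer $q:\R\to[B]$ by
\begin{equation*}
    q(t)=\left\lceil \frac{B}{1+\exp(-t)}\right\rceil .
\end{equation*}
Any two distinct numbers receive different values once $B$ is large enough. Let $\be(t)\in\R^B$ be the standard basis vector whose $1$ is in position $q(t)$. Transmit antenna $j$ will use slot $q(s_j)$, and receive antenna $i$ will use slot $q(y_i)$.

\textbf{Messages:} Take $d=1+B+B(B+2)$, and view a feature as a triple $(\alpha,\mathbf{v},\mathbf{C})\in\R\times\R^B\times\R^{B\times(B+2)}$. Set
\begin{equation}\label{eq:proc}
\begin{aligned}
    \phi^{(1)}(y)&=(1,\zero,\zero),\\
    \psi^{(1)}(\alpha,\mathbf{v},\mathbf{C})&=(0,\be(\alpha),\zero),\\
    \phi^{(2)}(\alpha,\mathbf{v},\mathbf{C})&=\big(0,\zero,\be(-\alpha)\,[1,\,-\alpha,\,\mathbf{v}^T-\alpha\one_B^T]\big).
\end{aligned}
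\end{equation}
The first message tells each transmit antenna its column sum. The second tells each receive antenna its row of $\bH$. In the third, receive antenna $i$ sends a pilot $1$, the value $y_i$, and that row. The minus signs undo the subtraction of $y_i$ in \eqref{eq:net}.

\textbf{Decoder:} The last processor computes $\psi^{(2)}(\alpha,\mathbf{v},\mathbf{C})$ in three steps.
\begin{enumerate}
    \item Keep the rows of $\mathbf{C}$ whose first entry is nonzero, and divide each by that entry. Write the result as $[\one,\hat{\by},\mathbf{R}]$, where $\mathbf{R}$ has $B$ columns.
    \item Delete the zero columns of $\mathbf{R}$ to obtain $\hat{\bH}$.
    \item If $\hat{\bH}$ has size $N\times K$ and exactly one of its columns, say the $k$-th, has sum $\alpha$, return $g(\hat{\bH},\hat{\by})_k$. Otherwise, return $0$.
\end{enumerate}
The maps in \eqref{eq:proc} are clearly Borel. So is $\psi^{(2)}$: the zero pattern of $\mathbf{C}$ and the outcome of the test in step~3, including $k$, split $\R^d$ into finitely many Borel sets. On each of them, $\psi^{(2)}$ is zero or a coordinate of $g$ composed with a continuous map.

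\subsection{Invariance and Equivariance to Antenna Permutations}\label{sec:sym}
In \eqref{eq:net}, renumbering the receive antennas permutes the $\mathbf{b}_i$ and leaves each $\mathbf{a}_j$ and $\mathbf{c}_j$ unchanged. Renumbering the transmit antennas permutes the $\mathbf{a}_j$ and $\mathbf{c}_j$ and leaves each $\mathbf{b}_i$ unchanged. Thus, whatever the processors are,
\begin{equation}\label{eq:sym}
    f(\mathbf{P}\bH\mathbf{Q}^T,\mathbf{P}\by)=\mathbf{Q}f(\bH,\by)
\end{equation}
for all permutation matrices $\mathbf{P}\in\R^{N\times N}$ and $\mathbf{Q}\in\R^{K\times K}$.

\subsection{Connections with Existing Constructions}
The plan of labeling the nodes, collecting the input, and then approximating follows \cite{loukas, gonon}. Labeling by column sums is a weighted version of labeling the vertices of a random graph by their degrees \cite{babai}. Ye and Liang \cite{ye} already exclude zero entries of $\bH$ and ties in $\by$, and they use one-hot codes of the $y_i$ to distinguish a fixed pair of inputs. Slots and pilots are standard in communications. What we add is the scheme \eqref{eq:proc}, which carries the whole input through the three channel layers, with one choice of processors for all inputs outside a set of small probability. This makes the algebra and separation arguments unnecessary.

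\section{Expressive Power Analysis}\label{sec:theory}

\subsection{Main Results}

The following is the symmetry condition of \cite[Definition~1]{ye}, written with matrices.

\begin{definition}[Permutation-Symmetric Function]
A map $f:\R^{N\times K}\times\R^N\to\R^K$ is permutation-symmetric if it satisfies \eqref{eq:sym} for all inputs and all permutation matrices $\mathbf{P}$ and $\mathbf{Q}$.
\end{definition}

Let $U$ be the set of inputs $(\bH,\by)$ for which every $H_{ij}$ is nonzero, the $y_i$ are distinct, and the $s_j$ are distinct. Its complement is a finite union of hyperplanes, so $\Prob(U)=1$ whenever $(\bH,\by)$ has a density.

\begin{thm}\label{thm:main}
Suppose that $(\bH,\by)$ has a density or, more generally, that $\Prob(U)=1$. Let $g$ be Borel and permutation-symmetric, and let $\epsilon>0$ and $0<\delta<1$. Then some ChannelNet-MLP $f$ with two iterations satisfies
\begin{equation*}
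    \Prob\big(\|g(\bH,\by)-f(\bH,\by)\|<\epsilon\big)>1-\delta .
\end{equation*}
\end{thm}

The proof is in Appendix~\ref{app:main}. Taking both the density and $g$ to be continuous gives \cite[Theorem~1]{ye}. Since discontinuous targets are allowed, we also obtain \cite[Corollary~1]{ye}, as shown in Appendix~\ref{app:cor}.

\begin{col}\label{cor:ml}
If $(\bH,\by)$ has a density, then the conclusion of Theorem~\ref{thm:main} holds with $f_{ML}$ in place of $g$.
\end{col}

\subsection{Remarks}

\textbf{Number of iterations:} For $K\ge2$, one iteration is not enough. Let the entries of $(\bH,\by)$ be independent standard Gaussians, and take $g=(s_1+\dots+s_K)\one_K$. With one iteration, the first output $f_1$ depends only on $\by$ and the first column of $\bH$. Given these, $g_1-f_1$ is Gaussian with variance $N(K-1)\ge1$. Hence $\Prob(\|g-f\|<1/2)\le1/\sqrt{2\pi}<1/2$.

\textbf{Complex channels:} The real form of a complex channel $\tilde{\bH}$ has repeated entries, so it has no density on $\R^{N\times K}$. Theorem~\ref{thm:main} still applies if $\tilde{\bH}$ has a density, and the noise has a density and is independent of the channel and the symbols. Indeed, the column sums are $\sum_i(\Re\tilde H_{ij}\pm\Im\tilde H_{ij})$. Each entry of $\bH$ and each difference of two column sums is therefore a nonzero real linear form in $\tilde{\bH}$. Since $\by$ also has a density, $\Prob(U)=1$.

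\section{Conclusion and Future Directions}\label{sec:conclusion}
ChannelNet-MLP is universal because three channel layers can deliver the whole input to every transmit antenna. Like the original proof, ours says nothing about efficiency: the feature dimension depends on $\delta$ and the input distribution, and the last MLP has to approximate the target. It would be useful to know which detectors can be approximated with the small feature dimensions used in practice.

\appendices
\section{Proof of Theorem 1}\label{app:main}

\textbf{Proof Sketch:} Lemma~\ref{lem:exact} shows that $f^\star=g$ when no slots collide and no channel coefficient vanishes. Lemma~\ref{lem:mlp} replaces the processors by MLPs, from last to first.

\textbf{Classical Tools:} We use the following two results.

\begin{thm}[Universal approximation \cite{leshno}]\label{thm:uat}
Let $W\subset\R^m$ be compact. Every continuous map $W\to\R^{m'}$ is a uniform limit on $W$ of MLPs with one hidden layer and a given continuous non-polynomial activation.
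\end{thm}

\begin{thm}[Lusin's theorem \cite{evans}]\label{thm:lusin}
Let $\mu$ be a finite Borel measure on $\R^m$, let $\theta:\R^m\to\R^{m'}$ be Borel, and let $\gamma>0$. Then there is a compact set $W$ such that $\mu(\R^m\setminus W)<\gamma$ and $\theta|_W$ is continuous.
\end{thm}

Let $U_B\subseteq U$ be the set of inputs for which every $H_{ij}$ is nonzero, the $q(y_i)$ are distinct, and the $q(s_j)$ are distinct.

\begin{lemma}\label{lem:exact}
If $g$ is permutation-symmetric, then the network $f^\star$ of Section~\ref{sec:method} equals $g$ on $U_B$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:exact}]
Both $f^\star$ and $g$ satisfy \eqref{eq:sym}, and antenna permutations preserve $U_B$. We may therefore assume that $q(y_1)<\dots<q(y_N)$ and $q(s_1)<\dots<q(s_K)$. Put $\mathbf{r}_i=\sum_{l}H_{il}\,\be(s_l)$. Substituting \eqref{eq:proc} into \eqref{eq:net} gives
\begin{align*}
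    \mathbf{a}_j&=(s_j,\zero,\zero),\\
    \mathbf{b}_i&=(0,\mathbf{r}_i,\zero)-y_i\one_d,\\
    \mathbf{c}_j&=\big(s_j,\ \zero,\ \textstyle\sum_i H_{ij}\,\be(y_i)\,[1,\,y_i,\,\mathbf{r}_i^T]\big).
\end{align*}
Row $q(y_i)$ of the matrix in $\mathbf{c}_j$ is $H_{ij}[1,y_i,\mathbf{r}_i^T]$, and the remaining rows are zero. Since $H_{ij}\neq0$, step~1 of the decoder yields $\hat{\by}=\by$ and the matrix $\mathbf{R}$ with rows $\mathbf{r}_1^T,\dots,\mathbf{r}_N^T$. Column $q(s_l)$ of $\mathbf{R}$ is the $l$-th column of $\bH$, which is nonzero, and the remaining columns are zero. Thus step~2 yields $\hat{\bH}=\bH$. Only column $j$ has sum $s_j$, so step~3 returns $g(\bH,\by)_j$.
\end{IEEEproof}

\begin{lemma}\label{lem:mlp}
Let $(\bH,\by)$ have any distribution, and let $f^\star$ be any network \eqref{eq:net} with Borel processors. For all $\epsilon,\eta>0$, some network $f$ of the form \eqref{eq:net} with MLP processors satisfies $\Prob(\|f-f^\star\|\ge\epsilon)<\eta$.
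\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mlp}]
Consider a processor $\theta$ such that all processors evaluated after it are continuous. Let $\mathbf{z}_l$ be its $N$ or $K$ random inputs, and let $\mu$ be the sum of their distributions. For each $n$, Theorems~\ref{thm:lusin} and~\ref{thm:uat} give an MLP $\theta_n$ with $\|\theta_n-\theta\|<1/n$ outside a set of $\mu$-measure less than $2^{-n}$. By the Borel--Cantelli lemma, almost surely $\theta_n(\mathbf{z}_l)\to\theta(\mathbf{z}_l)$ for every $l$.

Replacing $\theta$ by $\theta_n$ does not change the $\mathbf{z}_l$ or anything computed before them. For fixed $(\bH,\by)$, the network output is a continuous function of the values returned by this processor. The modified outputs therefore converge to the current output almost surely, and hence in probability. For large $n$, the probability that the replacement moves the output by $\epsilon/4$ or more is less than $\eta/4$.

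Apply this step successively to $\psi^{(2)}$, $\phi^{(2)}$, $\psi^{(1)}$, and $\phi^{(1)}$. At each stage, the later processors are already MLPs, so they are continuous. The triangle inequality and the union bound finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Each point of $U$ lies in $U_B$ for all sufficiently large $B$, so $\Prob(U_B)\to1$ by dominated convergence. Fix $B$ with $\Prob(U_B)>1-\delta/2$. Lemma~\ref{lem:exact} gives $\Prob(f^\star\neq g)<\delta/2$, and Lemma~\ref{lem:mlp} gives a ChannelNet-MLP $f$ with $\Prob(\|f-f^\star\|\ge\epsilon)<\delta/2$. Hence $\Prob(\|f-g\|\ge\epsilon)<\delta$.
\end{IEEEproof}

\section{Proof of Corollary}\label{app:cor}

\begin{IEEEproof}[Proof of Corollary \ref{cor:ml}]
Let $g(\bH,\by)$ be the average of all minimizers in \eqref{eq:ml}. It is Borel, because it is determined by finitely many comparisons of continuous functions. It is permutation-symmetric, because $\mathbf{Q}\mathcal{X}^K=\mathcal{X}^K$ and
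\begin{equation*}
    \|\mathbf{P}\by-(\mathbf{P}\bH\mathbf{Q}^T)\mathbf{Q}\bx\|=\|\by-\bH\bx\|.
\end{equation*}
For $\bx\neq\bx'$, the difference $\|\by-\bH\bx\|^2-\|\by-\bH\bx'\|^2$ is a nonzero polynomial in $(\bH,\by)$, since its part that is linear in $\by$ equals $2\by^T\bH(\bx'-\bx)$. Its zero set has Lebesgue measure zero. Thus the minimizer is almost surely unique, and $g=f_{ML}$ almost surely. Now apply Theorem~\ref{thm:main} to $g$.
\end{IEEEproof}

\section{Network Architecture}
The implementation in \cite[Appendix~C]{ye} ties the MLP sizes to $d$. Its last processor has two hidden layers of width $5d$, and the others have one of width $d$. Theorem~\ref{thm:main} also holds for this shape. Theorem~\ref{thm:uat} extends to two hidden layers, by composing an approximant with an MLP that approximates the identity on its compact image. Once all four MLPs are chosen, increase $d$ beyond their hidden widths and give zero weights to the added coordinates and neurons. This leaves $f$ unchanged. Finally, the proof is the same if each antenna outputs a vector, such as a vector of logits.

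\end{document}
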